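# Stochastic Mirror Descent Seen by One Agent: Noise Amplification, Topology, Geometry

Claude

*Autonomous unpublished manuscript*

***Abstract*— A processor running continuous-time stochastic Mirror Descent (MD) on a convex objective has a steady-state error no larger than a noise floor determined by the potential and the noise level. Coupling $N$ identical processors through a graph Laplacian preserves this guarantee on average over the network. We ask whether it is preserved for each agent. We show that one agent can absorb almost all the noise of the network: its error can be $N-O(1)$ times the noise floor, and it is never more than $N$ times the floor. Amplification of order $N$ is possible on every connected bounded-degree graph, for almost every choice of comparable weights. Quadratic potentials, and all potentials in one dimension, allow a factor of at most $1+\ln N$. Every other potential allows a factor of order $N$. For the entropy potential, the worst-case factor at an agent is at least the negative of its resistance curvature.**

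## I. Introduction

Redundancy is a standard remedy for noise in optimization. Several processors work on the same problem and exchange their states, so that their independent errors cancel. In a decentralized design nobody computes the network average, and the answer is read from a single processor. The performance of such a design is therefore that of its individual members.

Consider Mirror Descent (MD) [1] with a convex objective $f$ and a potential $\psi$. Raginsky and Bouvrie [2] studied the noisy dynamics

$$
\mathrm dZ_t=-\nabla f(X_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad X_t=\nabla\psi^*(Z_t),
$$

and showed that the long-run optimization error is at most

$$
m\triangleq\frac{\sigma^2}{2}\|\Delta\psi^*\|_\infty. \tag{1}
$$

We call $m$ the *noise floor*. It does not depend on $f$ (see [3] for more on the single-agent dynamics). To reduce the noise, they coupled $N$ agents through a graph Laplacian and proposed to read the answer from any one of them.

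Guarantees for an individual agent are usually obtained by comparing it with the network average. The comparison costs a disagreement term, controlled by the spectral gap, multiplied by a Lipschitz constant of the objective. This is the route taken in [2] for composite objectives and by Duchi, Agarwal and Wainwright [4] in discrete time. Borovykh, Kantas, Parpas and Pavliotis [5] take it under the assumption that $\nabla f\circ\nabla\psi^*$ is the gradient of a convex function. Unlike (1), these bounds are not uniform in $f$. The closest study of the worst agent that we know of is by Colla and Hendrickx [6]. For a noiseless Euclidean method with different local objectives, they compute worst-agent bounds numerically and find sublinear growth in $N$.

This leaves open a basic question. *If all agents have the same objective, potential and noise level, by how much can joining a network push one of them above its own noise floor?*

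The agents' errors sum to at most $Nm$, so the factor is at most $N$. Our main result is that this ceiling is essentially attained. The worst-case factor is at least $N-2$ on a star with distinct weights, and of order $N$ on every bounded-degree network with generic comparable weights. On a vertex-transitive network it is at most $1$. An arbitrarily small change in the weights of a cycle or a Cayley expander therefore changes the worst case by a factor of order $N$.

These results use a high-dimensional potential designed for the network. We also determine which *prescribed* potentials allow linear amplification: exactly the non-quadratic ones in dimension at least two. For the entropy on the simplex, the factor can approach $(N-3)/2$. The objectives in our examples have large Lipschitz constants, so there is no conflict with the bounds cited above.

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The network $G$ is a connected graph on $V=\{1,\dots,N\}$ with symmetric weights $A_{kl}\ge0$, $A_{kk}=0$. We write $k\sim l$ if $A_{kl}>0$, and set $\mathcal N_j=\{j\}\cup\{k:k\sim j\}$, $d_k=\sum_lA_{kl}$ and $d_{\max}=\max_kd_k$. The Laplacian is $(\mathscr L\varphi)_k=\sum_lA_{kl}(\varphi_k-\varphi_l)$, with pseudoinverse $\mathscr L^+$. The indicator of a set or vertex $B$ is $\mathbf 1_B$. Given $\mu>0$, we put

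$$
M=\mathscr L+\mu I_N,\qquad \omega_k=(M^{-1})_{kk}.
$$

## II. Networked MD in steady state: preliminaries

**Definition 1** (Potential, objective). *A* potential *is the convex conjugate $\psi$ of a $C^\infty$ function $\psi^*:\mathbb R^n\to\mathbb R$ with positive definite Hessian and bounded Laplacian. An* objective *is a $C^2$ convex function $f$ on the open convex set $\mathsf X^\circ=\nabla\psi^*(\mathbb R^n)$, with $f^*=\inf f>-\infty$.*

Such a $\psi$ is steep and strongly convex, and $\nabla\psi$ is the inverse of $\nabla\psi^*$. Its Bregman divergence $D_\psi(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle$ equals $D_{\psi^*}(\nabla\psi(x'),\nabla\psi(x))$. With $h=-\nabla f\circ\nabla\psi^*$ and $\sigma>0$, the network dynamics of [2] is

$$
\mathrm dZ^k_t=\Big[h(Z^k_t)+\sum_lA_{kl}(Z^l_t-Z^k_t)\Big]\mathrm dt+\sigma\,\mathrm dB^k_t,\qquad X^k_t=\nabla\psi^*(Z^k_t), \tag{2}
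$$

where the $B^k$ are independent standard Wiener processes in $\mathbb R^n$.

Call (2) *stable* if it has an invariant probability law. Since the noise is nondegenerate, this law is then unique and gives the almost sure time averages from every initial condition [7, Ch. 4]. Expectations without a time index refer to this law. The *error* of agent $k$ is

$$
e_k\triangleq\mathbb Ef(X^k)-f^*.
$$

**Definition 2** (Amplification factor). *For $i\in V$, let $\operatorname{amp}_i(G)$ be the supremum of $e_i/m$ over all dimensions, potentials and objectives for which (2) is stable.*

This quantity does not depend on $\sigma$: replacing $\sigma,\psi^*(z),f(x)$ by $c\sigma,\psi^*(z/c),f(cx)$ changes neither $e_i$ nor $m$.

All our linear lower bounds use objectives of the form

$$
f(x)=\mu D_\psi(x,x^0)+f_1(x),\qquad x^0=\nabla\psi^*(z^0), \tag{3}
$$

where $\mu>0$ and $f_1\ge0$ is convex with bounded gradient. The case $f_1=0$ is, up to scale, the composite objective of [2]. Here $h(z)=-\mu(z-z^0)-\nabla f_1(\nabla\psi^*(z))$, so (2) is an Ornstein–Uhlenbeck (OU) process with a bounded extra drift. It is therefore stable, and its invariant law has moments of all orders. In any orthonormal directions in which the extra drift vanishes, the coordinates of $(Z^k-z^0)_{k\in V}$ are independent centered Gaussian vectors with covariance $\frac{\sigma^2}{2}M^{-1}$.

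Let $\mathcal A$ be the generator of (2). For convex $U:\mathbb R^n\to\mathbb R$,

$$
\mathcal A[U(z^k)]\le\langle\nabla U,h\rangle(z^k)+\frac{\sigma^2}{2}\Delta U(z^k)+\sum_lA_{kl}\big(U(z^l)-U(z^k)\big), \tag{4}
$$

and the last term sums to zero over $k$. Take $U(z)=D_\psi(x',\nabla\psi^*(z))$ with $x'\in\mathsf X^\circ$. Its gradient is $\nabla\psi^*(z)-x'$, so convexity of $f$ gives

$$
\mathcal A\sum_kU(z^k)\le Nm-\sum_k\big(f(x^k)-f(x')\big). \tag{5}
$$

Since $U$ is coercive, (2) does not explode. We will use the following standard fact.

**Lemma 1.** *Suppose that (2) is stable. Let $\mathcal U\ge0$ have a locally Lipschitz gradient, and let $\mathcal A\,\mathcal U\le\Phi$ almost everywhere, where $\Phi$ is locally bounded and bounded above. Then $\mathbb E\Phi\ge0$.*

*Proof.* Itô's formula applies to $\mathcal U$ because the noise is nondegenerate [8, Sec. 2.10]. Starting from a fixed point $\boldsymbol z$, localization and Fatou's lemma give $\mathbb E\int_0^t\Phi(\boldsymbol Z_s)\,\mathrm ds\ge-\mathcal U(\boldsymbol z)$. Divide by $t$, and apply the ergodic theorem and Fatou's lemma. □

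**Proposition 1.** *If (2) is stable, then $\sum_ke_k\le Nm$. Hence $\operatorname{amp}_i(G)\le N$. If the weighted graph is vertex-transitive, then $\operatorname{amp}_i(G)\le1$.*

*Proof.* Apply Lemma 1 to (5) and let $f(x')\to f^*$. In the transitive case, uniqueness of the invariant law makes all the $e_k$ equal. □

For $N=1$ this is the guarantee (1).

## III. Quadratic potentials

We first show that in Euclidean geometry the total $Nm$ cannot be concentrated on one agent.

**Theorem 1.** *Suppose that $\psi$ is quadratic or that $n=1$. If (2) is stable, then*

$$
\max_ke_k\le\mathbb E\max_k\big(f(X^k)-f^*\big)\le(1+\ln N)\,m.
$$

*Proof.* We compare the agents with suboptimal points, in the spirit of the last-iterate argument of Shamir and Zhang [9]. For $s>0$ let $C_s=\{f\le f^*+s\}$ and

$$
U_s(z)=\min_{x'\in C_s}D_\psi(x',\nabla\psi^*(z))=\psi^*(z)-\max_{x'\in C_s}\{\langle x',z\rangle-\psi(x')\}.
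$$

The optimizer $P(z)$ is Lipschitz in $z$, and $\nabla U_s=\nabla\psi^*-P$. The maximum on the right is convex in $z$, so $\Delta U_s\le\Delta\psi^*$ a.e. On $\nabla\psi(C_s)$ we have $\nabla U_s=0$, and hence $\Delta U_s=0$ a.e.

The hypothesis makes $U_s$ convex. For quadratic $\psi$, it is a squared Hilbert distance to a convex set, composed with an affine map. For $n=1$, it vanishes on an interval and equals $D_{\psi^*}(z,z')$ beyond each finite endpoint $z'$.

Put $F_k=f(X^k)-f^*$. If $F_k>s$, then $\langle\nabla f(X^k),X^k-P(Z^k)\rangle\ge F_k-s$. So (4) and Lemma 1 give

$$
Q(s)\triangleq\sum_k\mathbb E(F_k-s)_+\le m\sum_k\mathbb P(F_k>s)=-mQ'(s)
$$

for almost every $s$. Since $Q(0)\le Nm$, we get $Q(s)\le Nme^{-s/m}$. Now use $\mathbb E\max_kF_k\le s+Q(s)$ with $s=m\ln N$. □

**Remark 1.** The second inequality of the theorem is sharp up to an additive $m$. Let $n=1$, $\psi(x)=x^2/2$ and $f(x)=\sqrt{\epsilon^2+\lambda^2x^2}$. The invariant density is proportional to $\exp\{-[\sum_kf(x_k)+\frac12\langle x,\mathscr Lx\rangle]/m\}$. As $\lambda\to\infty$ and then $\epsilon\to0$, the $F_k/m$ become independent unit exponentials, whose expected maximum is $\sum_{k\le N}1/k$. ◇

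## IV. Noise amplification on general networks

Call $G$ *separated* if the $N$ rational functions $\mu\mapsto\omega_k$ are distinct. Since $\omega_k=\mu^{-1}-d_k\mu^{-2}+O(\mu^{-3})$ as $\mu\to\infty$, it suffices that the $d_k$ be distinct. On any connected graph with $N\ge3$, this holds for almost every choice of weights.

Consider the random walk with generator $-\mathscr L$, started at a uniform vertex. For nonempty $B\subseteq V$, let $\nu_B$ be the law of the first point of $B$ that it visits, time zero included. For $i\in I\subsetneq V$, define

$$
\beta(i,I)\triangleq\frac N{|I|}\min_{j\notin I}\nu_{\mathcal N_j\cup\{i\}}(i).
$$

**Theorem 2.** *If $G$ is separated and $i\in I\subsetneq V$, then*

$$
\operatorname{amp}_i(G)\ge\beta(i,I)-1.
$$

*The bound already holds for bounded domains $\mathsf X^\circ$ and objectives of the form (3).*

**Corollary 1.** *(a) If $G$ is a star with $N\ge3$, distinct edge weights and hub $i$, then*

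$$
N-2\le\operatorname{amp}_i(G)\le N.
$$

*(b) If $G$ is separated and $\theta=\min_{k\sim l}A_{kl}/d_k$, then*

$$
\tfrac14\theta^5N-1\le\max_i\operatorname{amp}_i(G)\le N.
$$

**Remark 2.** Bounded degrees and comparable weights keep $\theta$ away from zero, and separated weights are dense. On such graphs, therefore, no upper bound on $\max_i\operatorname{amp}_i(G)$ that depends continuously on the Laplacian can be $o(N)$. ◇

The proof rests on two effects of the noise. First, the size of an agent's fluctuations in a large block of idle coordinates reveals $\omega_k$. A common potential can thus have a different Hessian at each agent. Second, a fast coordinate confined between two walls pushes them apart, with a force proportional to that Hessian. This is akin to transport by state-dependent diffusion [10]. Together, these effects let identical agents imitate agents with different objectives. We first design such unequal agents, and then carry out the imitation.

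Throughout, fix $i$ and $I$, put $J=V\setminus I$ and $\beta=\beta(i,I)$, and let $0<a<\beta-1$. (If $\beta\le1$, there is nothing to prove.)

### A. Comparison functions

Let $H_B(k)$ be the mean time for the walk to reach $B$ from $k$. Then

$$
\mathscr LH_B=\mathbf 1_V-N\nu_B. \tag{6}
$$

Off $B$, this is the usual equation for hitting times. At $l\in B$, it follows from $\langle v,\mathscr LH_B\rangle=\langle\mathscr Lv,H_B\rangle=0$, where $v$ is harmonic off $B$ and equals $\mathbf 1_l$ on $B$.

**Lemma 2.** *For each $j\in J$ there is $\varphi^j\in\mathbb R^V$ such that $\varphi^j_i=0$, $\varphi^j\ge0$ on $\mathcal N_j$, and*

$$
\mathscr L\varphi^j>a\ \text{ on }I,\qquad(\mathscr L\varphi^j)_j>0,\qquad\mathscr L\varphi^j>-1\ \text{ on }V. \tag{7}
$$

*Proof.* Let $B=\mathcal N_j\cup\{i\}$. Let $\phi$ solve $\mathscr L\phi=\mathbf 1_I-|I|\mathbf 1_i$ with $\phi_i=0$. By the minimum principle, $\phi\ge0$. The function $\varphi=\beta\phi-H_B$ vanishes at $i$ and is nonnegative on $B$, and

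$$
\mathscr L\varphi=\beta\mathbf 1_I-\mathbf 1_V+\big(N\nu_B-\beta|I|\mathbf 1_i\big).
$$

The bracket is nonnegative by the definition of $\beta$, and it is at least $1$ at $j$. Take $\varphi^j=t\varphi+t'\mathbf 1_j$, with $a/(\beta-1)<t<1$ and $t'>0$ small. □

### B. A deterministic network of unequal agents

Make the following choices, in order.

1. Take $\gamma\in(0,1/8)$ so small that all the inequalities (7) hold with margin $6\gamma$.
2. Take $\mu>0$ such that the $\omega_k$ are distinct and $\mu(N+\max_j\|\varphi^j\|_\infty)\le\gamma$.
3. Take $0<c\le\gamma/(2N)$ with $(1-\gamma)\gamma^2/(2cN)\ge2+2d_{\max}/\mu$.
4. Take $0<\eta\le1$ with $(2d_{\max}+\mu)\eta\le\gamma/2$.
5. Take a smooth $S:\mathbb R\to(c,1)$ with bounded positive derivative, $S(-\eta)\le2c$ and $S(\eta)\ge1-\gamma$.
6. Take a smooth convex $g\ge0$ with $g(1-2\gamma)=0$, $g'=-a$ on $(-\infty,1-3\gamma]$, and $g'=1-2\gamma$ on $[1-\gamma,\infty)$.

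For $k\in V$ and $j\in J$, define

$$
T_{kj}=\begin{cases}1,&k=j,\\ \gamma^2/N,&k\sim j,\\ c\gamma^2,&\text{otherwise.}\end{cases}
$$

Note that $\sum_jT_{kj}\le1+\gamma^2$ for every $k$.

**Lemma 3.** *Let $\zeta(t)\in\mathbb R^{V\times J}$, $t\ge0$, be locally Lipschitz and satisfy, almost everywhere,*

$$
\dot\zeta_{kj}=-(M\zeta)_{kj}-g'(s_k)+\frac{r_{kj}(t)}{S(\zeta_{kj})},\qquad s_k=\sum_{j\in J}S(\zeta_{kj}), \tag{8}
$$

*where $(1-\gamma)T_{kj}\le r_{kj}(t)\le T_{kj}$. Then $s_i(t)\le\gamma$ for all large $t$.*

*Proof.* Write $F_{kj}$ for the sum of the last two terms in (8). Since $F_{kj}\ge-1$, the minimum $y=\min_{k,j}\zeta_{kj}$ satisfies $\dot y\ge-\mu y-1$. So eventually all $\zeta_{kj}\ge-2/\mu$.

From then on, if $k\sim j$ and $\zeta_{kj}\le-\eta$, we have

$$
\dot\zeta_{kj}\ge-\frac{2d_{\max}}\mu-1+\frac{(1-\gamma)\gamma^2}{2cN}\ge1.
$$

So eventually $\zeta_{kj}\ge-\eta$ whenever $k\sim j$. From then on, if $\zeta_{jj}\le\eta$, we have

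$$
\dot\zeta_{jj}\ge-(2d_{\max}+\mu)\eta-(1-2\gamma)+(1-\gamma)\ge\gamma/2.
$$

So eventually $S(\zeta_{jj})\ge1-\gamma$, and hence $g'(s_j)=1-2\gamma$, for every $j\in J$.

Now fix $j$. Let $\zeta_*\in[-\eta,\eta]$ solve $S(\zeta_*)=\gamma/N$, and put $\bar\zeta=\varphi^j+\zeta_*\mathbf 1_V$. By the choice of $\mu$, we have $M\bar\zeta\ge\mathscr L\varphi^j-\gamma$. Suppose that $\zeta_{kj}\ge\bar\zeta_k$. If $k\ne j$, then $r_{kj}/S(\zeta_{kj})\le\gamma$; for $k\sim j$ this uses $\bar\zeta_k\ge\zeta_*$. At large times we therefore have the following bounds.

| | upper bound on $F_{kj}$ | lower bound on $(M\bar\zeta)_k$ |
|---|---|---|
| $k\in I$ | $a+\gamma$ | $a+5\gamma$ |
| $k\in J\setminus\{j\}$ | $-1+3\gamma$ | $-1+5\gamma$ |
| $k=j$ | $(1-\gamma)^{-1}-(1-2\gamma)\le4\gamma$ | $5\gamma$ |

Let $E=\max_k(\zeta_{kj}-\bar\zeta_k)$. At a maximizing $k$ we have $(M\zeta)_{kj}\ge(M\bar\zeta)_k+\mu E$. Hence $\dot E\le-\gamma$ at almost every large time at which $E\ge0$. So eventually $E\le0$, and in particular $S(\zeta_{ij})\le\gamma/N$. Summing over $j$ finishes the proof. □

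### C. Imitation by identical noisy agents

Let $\sigma^2=2$, so that $m=\|\Delta\psi^*\|_\infty$. Let $K$ be a large integer and $\delta=1/K$. All limits below are taken as $K\to\infty$, with the earlier choices fixed. The dual variable is $z=(u,v,w)\in\mathbb R^K\times\mathbb R^J\times\mathbb R^J$.

*The potential.* Put

$$
q(u)=\sqrt{1+|u|^2/K},\qquad q_k=\sqrt{1+\omega_k},\qquad\epsilon=\frac{\gamma}{2\max_kq_k},
$$

and define

$$
\chi_{kj}(t)=\frac{\delta^2}{T_{kj}}\ln\cosh\frac{T_{kj}t}{\delta},\qquad\Psi_k(u,v)=\epsilon\big(2q_kq(u)-q_k^2\big)+\sum_{j\in J}\chi_{kj}(v_j).
$$

Since $\chi_{kj}(t)=\delta|t|+O(\delta^2)$ uniformly in $t$, we have, uniformly in $(u,v)$,

$$
\Psi_k-\Psi_l=\epsilon\big[(q(u)-q_l)^2-(q(u)-q_k)^2\big]+O(\delta^2). \tag{9}
$$

Let $\tau=\frac\epsilon2\min_{k\ne l}(q_k-q_l)^2>0$. For $t\in\mathbb R^N$ let $\Theta(t)=\mathbb E\max_k(t_k+\tau\xi_k)$, where the $\xi_k$ are i.i.d. with a smooth density supported in $[0,1]$. The function $\Theta$ is smooth and convex, with bounded Hessian. Its gradient is a probability vector, equal to $\mathbf 1_k$ when $t_k>\tau+\max_{l\ne k}t_l$. Define

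$$
\psi^*(u,v,w)=\Theta\big(\Psi_1(u,v),\dots,\Psi_N(u,v)\big)+\sum_{j\in J}\int_0^{\delta w_j}S(t)\,\mathrm dt.
$$

Each $\Psi_k$ has a positive definite Hessian and a bounded gradient, so the same is true of $\psi^*$. Moreover, $\Delta q\le1$, $|\nabla q|^2\le\delta$, $\chi_{kj}''\le T_{kj}$ and $|\chi_{kj}'|\le\delta$. Thus $\Delta\Psi_k\le1+\gamma+\gamma^2$ and $|\nabla\Psi_k|^2=O(\delta)$. By the chain rule, for large $K$,

$$
m\le1+\gamma+\gamma^2+O(\delta)\le1+2\gamma. \tag{10}
$$

*The objective.* Write the primal point as $x=\nabla\psi^*(z)=(x_u,\delta y,\delta p)$. Then $y$ and $p$ are linear functions of $x$, and

$$
p_j=S(\delta w_j)\in(c,1),\qquad y_j=\sum_l\partial_l\Theta\,\tanh\frac{T_{lj}v_j}{\delta}\in(-1,1).
$$

Fix an even integer $\ell\ge2$ with $(\ell-1)(1+\gamma)\ge\ell+1$, and let

$$
W(p,y)=p\Big(\frac y{\gamma p}\Big)^\ell.
$$

This is convex on $\{p>0\}$, being the perspective of a convex function. With $z^0=0$, define

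$$
f(x)=\mu D_\psi(x,x^0)+g\Big(\sum_jp_j\Big)+\sum_jW(p_j,y_j).
$$

This has the form (3). To bound $f^*$, take $u=0$, $v=0$ and $\delta w_j=\zeta'$ for all $j$, where $|J|S(\zeta')=1-2\gamma$. Then $|\zeta'|\le\eta$, and the last two terms of $f$ vanish. Therefore

$$
f^*\le\mu|J|\int_0^{\zeta'}\big(S(\zeta')-S(t)\big)\,\mathrm dt\le\mu N\le\gamma. \tag{11}
$$

Run (2) in stationarity. Denote the variables of agent $k$ by $u_k,v_{kj},w_{kj},p_{kj},y_{kj}$, and put $\zeta_{kj}=\delta w_{kj}$ and $W_{kj}=W(p_{kj},y_{kj})$.

**Lemma 4.** *As $K\to\infty$, the processes $\zeta$ are tight in $C([0,\infty))$. Every limit point is a stationary process whose paths almost surely satisfy the hypothesis of Lemma 3.*

*Proof.* We have $-\partial_pW=(\ell-1)W/p$ and $y\,\partial_yW=\ell W$. The $w$- and $v$-components of (2) read

$$
\mathrm d\zeta_{kj}=\Big[-(M\zeta)_{kj}-g'(s_k)+\frac{(\ell-1)W_{kj}}{S(\zeta_{kj})}\Big]\mathrm dt+\sqrt2\,\delta\,\mathrm dB_{kj}, \tag{12}
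$$

$$
\mathrm dv_{kj}=-\big[(Mv)_{kj}+\delta^{-1}\partial_yW(p_{kj},y_{kj})\big]\mathrm dt+\sqrt2\,\mathrm dB'_{kj}. \tag{13}
$$

Both $W_{kj}$ and $\partial_yW(p_{kj},y_{kj})$ are bounded uniformly in $K$. Since $M\succeq\mu I_N$, equation (12) bounds the second moments of $\zeta$ uniformly. It follows that $\zeta$ and the uniformly Lipschitz processes $\int_0^tW_{kj}$ are jointly tight. In any limit, the latter processes have bounded derivatives $\overline W_{kj}$. Uniform convergence of these integrals implies weak convergence of the integrands, so we can pass to the limit in (12). This gives (8) with $r_{kj}=(\ell-1)\overline W_{kj}$. It remains to bound $\overline W_{kj}$.

The $u$-block is an OU process, so $u_k\sim N(0,\omega_kI_K)$ and $q(u_k)\to q_k$ in probability. By (9), with probability tending to one we have $\nabla\Theta=\mathbf 1_k$ at agent $k$. On that event,

$$
y_{kj}=\hat y_{kj}\triangleq\tanh(T_{kj}v_{kj}/\delta).
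$$

On every event, $y_{kj}$ has the sign of $v_{kj}$, so $v_{kj}\partial_yW\ge0$. Stationarity in (13) then gives $\sum_k\mathbb Ev_{kj}^2\le N/\mu$.

By Itô's formula,

$$
\mathrm d\chi_{kj}(v_{kj})=\big[T_{kj}(1-\hat y_{kj}^2)-\hat y_{kj}\partial_yW\big]\mathrm dt+\delta\hat y_{kj}\big[-(Mv)_{kj}\,\mathrm dt+\sqrt2\,\mathrm dB'_{kj}\big].
$$

Integrate over a fixed interval. Since $0\le\chi_{kj}(t)\le\delta|t|$, the left side and the last term are $O(\delta)$ in $L^1$. Replacing $\hat y_{kj}$ by $y_{kj}$ in the first term costs $o(1)$ in $L^1$, by boundedness and stationarity. Hence

$$
\int_{t_1}^{t_2}\big[T_{kj}(1-y_{kj}^2)-\ell W_{kj}\big]\mathrm dt\to0\quad\text{in }L^1. \tag{14}
$$

Finally, $y^2=\gamma^2p^2(W/p)^{2/\ell}\le\gamma^2(1+W)$, so

$$
(1-\gamma^2)T_{kj}-W_{kj}\le T_{kj}(1-y_{kj}^2)\le T_{kj}.
$$

Using (14) for all rational $t_1<t_2$, we obtain, almost everywhere,

$$
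\frac{(1-\gamma^2)T_{kj}}{\ell+1}\le\overline W_{kj}\le\frac{T_{kj}}\ell.
$$

The choice of $\ell$ now gives $(1-\gamma)T_{kj}\le r_{kj}\le T_{kj}$. □

*Proof of Theorem 2.* By Lemmas 3 and 4, every limit process has $s_i(t)\le\gamma$ for all large $t$. Being stationary, it has $s_i(0)\le\gamma$ almost surely. Since $f(X^i)\ge g(s_i)$, and $g\ge a(1-4\gamma)$ on $(-\infty,\gamma]$, we conclude from (10) and (11) that

$$
\operatorname{amp}_i(G)\ge\frac{a(1-4\gamma)-\gamma}{1+2\gamma}.
$$

Let $\gamma\to0$ and then $a\to\beta-1$. □

### D. Locating the agent

*Proof of Corollary 1.* The upper bounds come from Proposition 1. For (a), the weighted degrees are distinct. Take $I=\{i\}$. For a leaf $j$, every walk not started at $j$ reaches $i$ first, so $\beta=N-1$.

For (b), we order neighborhoods by an energy, much as vertices are ordered by hitting times in [11]. Write $\|\nu\|_{-1}^2=\langle\nu,\mathscr L^+\nu\rangle$, and choose $i$ to minimize $\|\nu_{\mathcal N_i}\|_{-1}$. Let $I$ be the set of vertices within two steps of $i$. Each vertex has at most $1/\theta$ neighbors, so $|I|\le2\theta^{-2}$. If $I=V$, the claimed lower bound is negative.

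Otherwise let $j\notin I$ and $B=\mathcal N_j$, which is disjoint from $\mathcal N_i$. Put $\nu=\nu_{\mathcal N_i}$. Since $H_B$ vanishes on $B$, identity (6) and the choice of $i$ give

$$
\langle\nu,H_B\rangle=\langle\nu-\nu_B,H_B\rangle=N\langle\nu_B-\nu,\mathscr L^+\nu_B\rangle\ge\frac N2\|\nu-\nu_B\|_{-1}^2.
$$

A first-step decomposition gives $H_B(i)\ge\theta H_B(l)$ for all $l\in\mathcal N_i$. Hence $H_B(i)\ge\theta\langle\nu,H_B\rangle$.

Let $v_l$ be the probability that the walk from $l$ reaches $i$ before $B$, and put $C=\langle v,\mathscr Lv\rangle=(\mathscr Lv)_i$. We have $v\ge\theta$ on $\mathcal N_i$ and $v=0$ on $B$. By the Cauchy–Schwarz inequality,

$$
\theta^2\le\langle\nu-\nu_B,v\rangle^2\le C\|\nu-\nu_B\|_{-1}^2.
$$

Combining these estimates,

$$
N\nu_{B\cup\{i\}}(i)=\sum_lv_l=\langle v,\mathscr LH_B\rangle=CH_B(i)\ge\tfrac12\theta^3N.
$$

Thus $\beta(i,I)\ge\theta^5N/4$. □

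## V. Case study: prescribed potentials

In practice the potential is chosen first, to suit the domain. We now fix it, and perturb the composite objective of [2] by a convex function of a single linear statistic. This is enough to show that Theorem 1 covers every potential for which the worst-case amplification is $o(N)$.

**Theorem 3.** *Let $n\ge2$, let $\psi$ be any non-quadratic potential, and let $\sigma,\kappa>0$. There are $x^0\in\mathsf X^\circ$, a unit vector $b$, and constants $\mu,\lambda,c_0>0$ with the following property. On the star with $N$ agents and all weights $\kappa$, the objective*

$$
f_N(x)=\mu D_\psi(x,x^0)+\lambda N\ln\cosh\langle b,x-x^0\rangle
$$

*gives $e_{\mathrm{hub}}\ge c_0N$ for all large $N$.*

**Remark 3.** After a change of time scale, the theorem concerns the objective $f_N/N$, weights $\kappa/N$ and noise variance $\sigma^2/N$. The noise then vanishes as $N\to\infty$, and an isolated agent has error $O(1/N)$. The error of the hub stays above $c_0$. ◇

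The leaves stay near a hyperplane whose dual image is curved, and they pull the hub toward their dual average, which lies off that image. To make this precise, fix $z^0$ and a unit vector $b$, and write $z=z^0+u+wb$ with $u\perp b$. Let $U(z)=D_{\psi^*}(z,z^0)$, and let $\phi(u)$ be the minimizer of $U$ over $w$. Then $\phi$ is smooth, $\phi(0)=0$, and

$$
\langle b,\nabla\psi^*(z)-x^0\rangle=0\iff w=\phi(u). \tag{15}
$$

Since $U$ grows at least linearly and at most quadratically, $|\phi(u)|\le\text{const}\cdot(1+|u|^2)$.

**Lemma 5.** *If $n\ge2$ and $\psi$ is not quadratic, then $\Delta\phi(0)\ne0$ for some $z^0$ and $b$.*

*Proof.* Choose $z^0$ with $\mathsf T=\nabla^3\psi^*(z^0)\ne0$. Put $\Sigma=\nabla^2\psi^*(z^0)$, $Q=\langle b,\Sigma b\rangle$ and $P=I_n-b(\Sigma b)^T/Q$. Let $(\mathsf e_r)$ be an orthonormal basis of $\mathbb R^n$. Differentiating (15) twice, and noting that $Pb=0$, we obtain

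$$
-Q\,\Delta\phi(0)=\sum_r\mathsf T(b,P\mathsf e_r,P\mathsf e_r). \tag{16}
$$

Suppose that this vanishes for every $b$. Expanding and using homogeneity, we get the polynomial identity

$$
Q^2\sum_r\mathsf T(b,\mathsf e_r,\mathsf e_r)-2Q\,\mathsf T(b,b,\Sigma b)+|\Sigma b|^2\,\mathsf T(b,b,b)=0.
$$

The positive definite form $Q$ is irreducible over $\mathbb R$, since $n\ge2$. If $\Sigma$ is not scalar, then $Q$ does not divide $|\Sigma b|^2$, so it divides $\mathsf T(b,b,b)$. If $\Sigma$ is scalar, the identity reduces to $\mathsf T(b,b,b)=|b|^2\sum_r\mathsf T(b,\mathsf e_r,\mathsf e_r)$.

In both cases $\mathsf T(b,b,b)=Q\langle v,b\rangle$ for some vector $v$. Every $t$ in the range of $P$ satisfies $\langle\Sigma b,t\rangle=0$, so polarization gives $3\mathsf T(b,t,t)=\langle v,b\rangle\langle t,\Sigma t\rangle$. Since $P\ne0$, the vanishing of (16) forces $v=0$. Then $\mathsf T=0$, a contradiction. □

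*Proof of Theorem 3.* Take $z^0$ and $b$ from Lemma 5, and let $\xi$ be standard Gaussian on $b^\perp$. As $s\to0$,

$$
\mathbb E\phi(s\xi)=\tfrac12s^2\Delta\phi(0)+o(s^2).
$$

Choose $\mu$ so large that $\Gamma\triangleq\mathbb E\phi(s\xi)\ne0$ for $s^2=\sigma^2/(2(\kappa+\mu))$. Put $\lambda=\kappa|\Gamma|/2$.

Write $Z^k=z^0+u_k+w_kb$. The $u$-block is an OU process, and inverting $M$ gives

$$
\omega_{\mathrm{hub}}=\Big(\mu+\frac{(N-1)\kappa\mu}{\kappa+\mu}\Big)^{-1},\qquad\omega_{\mathrm{leaf}}=\frac1{\kappa+\mu}+\frac{\kappa^2\,\omega_{\mathrm{hub}}}{(\kappa+\mu)^2}.
$$

So $u_{\mathrm{hub}}\to0$ and $u_{\mathrm{leaf}}\to s\xi$ in law as $N\to\infty$.

Next, $\langle\nabla U,h\rangle\le-\mu U$, and smoothness of $U$ gives $\sigma^2|\nabla U|^2\le4mU$. Apply (4) to the convex function $U^2$, at an agent that maximizes $\mathbb EU(Z^k)^2$. Stationarity gives $2\mu\,\mathbb EU^2\le6m\,\mathbb EU$ there. Hence $\mathbb EU(Z^k)^2\le(3m/\mu)^2$ for every $k$, and the $Z^k$ are bounded in $L^2$ uniformly in $N$.

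Suppose that $e_{\mathrm{hub}}/N\to0$ along a subsequence. By symmetry and Proposition 1, $e_{\mathrm{leaf}}\le2m$. Since $f_N^*=0$, it follows that $\langle b,X^k-x^0\rangle\to0$ in probability, for the hub and for a leaf. By (15), every limit law of $(u_k,w_k)$ is carried by the graph of $\phi$. Uniform integrability then gives $\mathbb Ew_{\mathrm{hub}}\to0$ and $\mathbb Ew_{\mathrm{leaf}}\to\Gamma$.

On the other hand, the drift of $w_{\mathrm{hub}}$ has mean zero:

$$
(N-1)\kappa\,(\mathbb Ew_{\mathrm{leaf}}-\mathbb Ew_{\mathrm{hub}})=\mu\,\mathbb Ew_{\mathrm{hub}}+\lambda N\,\mathbb E\tanh\langle b,X^{\mathrm{hub}}-x^0\rangle.
$$

Dividing by $N$ and passing to the limit gives $\kappa|\Gamma|\le\lambda$, a contradiction. □

For the entropy on the simplex we can give explicit constants on every graph. Here $\psi^*(z)=\ln(1+\sum_{r=1}^ne^{z_r})$, so $m\le\sigma^2/2$. Let $R_{ij}=\mathscr L^+_{ii}+\mathscr L^+_{jj}-2\mathscr L^+_{ij}$ be the effective resistance. The *resistance curvature* of Devriendt and Lambiotte [12] is

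$$
\rho_i\triangleq1-\frac12\sum_jA_{ij}R_{ij}.
$$

The sum is the expected degree of $i$ in a weighted random spanning tree. At the hub of a star, $-\rho_i=(N-3)/2$.

**Theorem 4.** *Let $G$ be any connected network, and let $0<a<-\rho_i$. Then, for the entropy potential, there are $n$, $\sigma$ and an objective (3), with $f_1$ depending only on $x_1$, such that $e_i\ge a\sigma^2/2\ge am$.*

*Proof.* Put $b=-\frac12M\omega\in\mathbb R^V$. As $\mu\to0$, we have $\omega_k=(N\mu)^{-1}+\mathscr L^+_{kk}+O(\mu)$. Also

$$
\sum_jA_{ij}R_{ij}=-(\mathscr L\operatorname{diag}\mathscr L^+)_i+2(1-1/N).
$$

So $b_i\to-\rho_i+1/(2N)$. Fix $\mu$, $a'$ and $\gamma\in(0,1/2)$ with $a<a'(1-2\gamma)$ and $a'<b_i$. Let $g\ge0$ be smooth and convex, with $g(\gamma)=0$, $g'=a'$ on $[2\gamma,\infty)$, and $g'=-\|b\|_\infty-1$ on $(-\infty,\gamma/2]$.

Put $m_0=\sigma^2/2$, $f_1(x)=m_0g(x_1)$ and $z^0=(\ln n,0,\dots,0)$, so that $x^0_1=1/2$. Changing $x^0_1$ to $\gamma$ and rescaling the other probabilities shows that $f^*\le\mu\ln2$.

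The coordinates $Z^k_2,\dots,Z^k_n$ are i.i.d. $N(0,m_0\omega_k)$. By the law of large numbers, as $n\to\infty$,

$$
\epsilon_k\triangleq\ln n+\frac{m_0\omega_k}2-\ln\Big(1+\sum_{r\ge2}e^{Z^k_r}\Big)\to0\quad\text{in probability}.
$$

Define $\zeta_k=(Z^k_1-\ln n)/m_0-\omega_k/2$. Then $X^k_1=(1+e^{-m_0\zeta_k-\epsilon_k})^{-1}$ and

$$
\mathrm d\zeta_k=\big[-(M\zeta)_k+b_k-g'(X^k_1)\big]\mathrm dt+\frac2\sigma\,\mathrm dB^k_1.
$$

Let $\sigma\to\infty$, with $n$ growing so fast that the $\epsilon_k$ still tend to zero in probability. As in Lemma 4, the stationary processes $\zeta$ are tight, and every limit solves $\dot\zeta=-M\zeta+b-r(t)$ with $r_k\le a'$. On time intervals where the limit has $\zeta_k<0$, we have $X^k_1\to0$ in measure. So $r_k=-\|b\|_\infty-1$ there.

Consequently, $\min_k\zeta_k$ increases at rate at least $1$ while it is negative, and eventually $\zeta\ge0$. From then on,

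$$
\dot\zeta_i\ge-(d_i+\mu)\zeta_i+b_i-a',
$$

so eventually $\zeta_i>0$. By stationarity, $\zeta_i(0)>0$ almost surely. Hence $X^i_1\to1$ in probability, and $\liminf e_i/m_0\ge g(1)\ge a'(1-2\gamma)>a$. □

**Remark 4.** With the entropy potential, the coupling in (2) is logarithmic opinion pooling, which is known not to commute with marginalization [13]. The force $b$ measures this defect when the opinions differ through noise. ◇

## VI. Conclusion

The noise floor of stochastic MD holds for an agent drawn uniformly at random from a network, but a given agent can exceed it by a factor close to $N$. Linear amplification is possible on all generic bounded-degree networks with comparable weights, and with every non-quadratic potential in dimension at least two. Two questions remain. For quadratic potentials, we do not know whether the logarithm in Theorem 1 is needed for a fixed agent. For dense networks, Theorem 2 can be weak, and the order of the amplification factor is undetermined.
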